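# The Computational Threshold of Joint Object Matching under Partial Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint object matching seeks the true correspondences among $n$ objects, given pairwise maps of which most are wrong. Chen, Guibas and Huang showed that a semidefinite program succeeds when about an $n^{-1/2}$ fraction of the maps is correct, even if each object displays only a constant fraction $p_{\rm set}$ of a universe of $m$ elements. For large universes the information-theoretic limit is close to $n^{-1}$. How much of this gap can be closed efficiently for partially similar objects has remained open.

We show that the answer is governed by the *overlap depth* $\ell=\log m/\log(1/p_{\rm set})$. Suppose that outliers are uniform, all pairs are observed, $p_{\rm set}=n^{-o(1)}$, and $(\log n)^{\omega(1)}\le m\le n^{O(1)}$. Then the critical fraction of correct maps is $n^{-\alpha^\star}$, where
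$$\alpha^\star=\max\Big\{\tfrac12,\ \sup_{L\ge3}\big(1-\tfrac1L\big)\min\big\{1,\tfrac{\ell}{L}\big\}\Big\}$$
and $L$ ranges over the integers. Above this fraction, a polynomial-time algorithm recovers every correspondence. Below it, no sum of arbitrary functions of $m^{c}$ input maps correlates with the truth. In particular, the exponent $1/2$ can be improved as soon as $\ell>9/4$, and is optimal among such estimators otherwise. The results extend to incomplete inputs. For $p_{\rm set}=n^{-\sigma}$, they locate the critical exponent to within $2\sigma/3$.

## 1 Introduction

Many tasks in vision and geometry processing require one to decide which points, across a collection of images or shapes, represent the same physical element. The usual input is a family of maps computed for two objects at a time. These maps are unreliable but highly redundant, and joint matching uses the redundancy to correct them.

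Chen, Guibas and Huang [1] introduced a randomized model for this task. Each object contains each of $m$ elements with probability $p_{\rm set}$, each pair of objects is compared with probability $p_{\rm obs}$, and each computed map is correct with probability $p_{\rm true}$. They proved that their program, MatchLift, recovers the ground truth when
$$p_{\rm true}\gtrsim\frac{\log^2(mn)}{\sqrt{np_{\rm obs}}\;p_{\rm set}^2}.\tag{1}$$
Two questions remain.

1. **Limits of Efficient Error Correction:** Is the square root in (1) a limitation of the problem or of the method?
2. **The Price of Partial Similarity:** In (1), partial similarity costs only a power of $p_{\rm set}$. Yet it also removes the most direct test of correctness, since a long cycle of correct partial maps composes to the empty map. How does this change what can be computed?

### 1.1 Contributions

1. **Algorithms:** We give a polynomial-time method that counts chains of partially consistent cycles. To our knowledge, it has the first guarantee for objects with different supports that goes below the scale $(np_{\rm obs})^{-1/2}$.
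2. **Lower Bounds:** We prove a lower bound for low-degree estimators, in a strong form in which an entire input map counts as one variable. It matches the algorithm whenever $p_{\rm set}=n^{-o(1)}$. The common threshold is an explicit staircase with infinitely many steps.
3. **Information Limits:** For $\ell>2$ we also determine the information-theoretic exponent. Comparing the two exponents shows that a subpolynomial loss of overlap can open a polynomial gap between statistical and low-degree recovery.

### 1.2 Prior Art

- **Object Matching.** Semidefinite [1, 2], spectral [3, 4] and projected power methods [5, 6] are well studied. Their guarantees under random outliers require $p_{\rm true}\gtrsim(np_{\rm obs})^{-1/2}$. The recent analysis [6] covers partial maps with a common support, and gives no end-to-end guarantee for varying supports. For full similarity, the information limits appear in [7, 8].
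- **Cycle Consistency.** Pruning by cycles is a standard idea [9]. For large groups, Chen and Goldsmith [7] gave a combinatorial algorithm that approaches the information limit, so the endpoint $p_{\rm set}=1$ of our algorithmic result is not new. Message passing on triangles is analyzed in [10], and for partial maps under deterministic assumptions in [11]. Longer cycles are treated in [12], for group-valued inputs with $n\gtrsim p_{\rm true}^{-7/3}$.
- **Graph Clustering.** In the stochastic block model, subgraph counts beat the spectral threshold once the number of clusters exceeds their size [13, 14]. Here that would require $m>np_{\rm set}$. Our improvement occurs already for $m=n^{o(1)}$, because the correspondences in one map are corrupted together.
- **Low-Degree Methods.** We work in the estimation framework of [15, 16], with the notion of coordinate degree that [17] applies to testing in synchronization over a fixed group. Our proof follows the dual certificate principle of Sohn and Wein [18]. The new difficulty is that a single consistent triangle can have a superpolynomial likelihood ratio. Low-degree bounds are evidence of hardness, and do not prove it for all algorithms [19].

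### 1.3 Organization

Section 2 sets up the problem, Section 3 describes the algorithm, and Section 4 states the theorems. Section 5 lists what remains open. The appendices contain all proofs.

## 2 Problem Formulation and Preliminaries

### 2.1 Terminology

- **Object.** Object $i$ consists of *points* $1,\dots,m_i$. A hidden injection $z_i:[m_i]\to[m]$, with image $\mathcal S_i$, assigns an *element* to each point.
- **Ground Truth.** The true partial map between objects $i$ and $j$ is $R_{ij}=\{(a,a'):z_i(a)=z_j(a')\}$.
- **Map Graph.** The graph $\mathcal G$ on $[n]$ contains the pairs $ij$ for which an input map $Y_{ij}$ is available.
- **Closed Loop.** A closed loop on a cycle of $\mathcal G$ is a choice of one point in each of its objects such that cyclically consecutive points are matched by the input maps.

### 2.2 Randomized Model

We abbreviate $q=p_{\rm set}$, $\tau=p_{\rm obs}$ and $p=p_{\rm true}$. The model is that of [1], with the uniform outlier law mentioned there. All of the following choices are independent.

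- Each element belongs to each $\mathcal S_i$ with probability $q$, and $z_i$ lists $\mathcal S_i$ in uniformly random order.
- Each pair belongs to $\mathcal G$ with probability $\tau$.
- Each edge $ij\in\mathcal G$ is *correct* with probability $p$, in which case $Y_{ij}=R_{ij}$. Otherwise it is an *outlier*, and $Y_{ij}=\{(a,a'):\pi_{ij}(z_i(a))=z_j(a')\}$ for a uniform permutation $\pi_{ij}$ of $[m]$.

Throughout, $n\to\infty$ and
$$n\tau=n^{\delta+o(1)},\qquad p=n^{-\alpha+o(1)},\qquad q=n^{-\sigma+o(1)}=m^{-1/\ell+o(1)},\qquad(\log n)^{\omega(1)}\le m\le n^{O(1)}.\tag{2}$$
The exponents $\delta\in(0,1]$, $\alpha\ge0$, $\sigma\in[0,1)$ and $\ell\in(1,\infty]$ are fixed. Since $L$ objects share $mq^L$ elements on average, they typically share many if $L<\ell$ and none if $L>\ell$.

### 2.3 Input and Output

The input consists of $\mathcal G$, the sizes $m_i$, and the maps $Y_{ij}$. The parameters $m,q,\tau,p$ are known. *Exact recovery* means returning all the maps $R_{ij}$ with probability $1-o(1)$.

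For the lower bound we consider the easier task of estimating a single correspondence,
$$x=\mathbf 1\{z_1(1)=z_2(1)\}-1/m,$$
with $x=0$ if either object is empty. An estimator has *degree at most $D$* if it is a sum of functions, each depending arbitrarily on $\mathcal G$, on the sizes, and on at most $D$ input maps. Define
$$\mathrm{Corr}_{\le D}=\sup_{\deg f\le D}\frac{\mathbb E[xf]}{\sqrt{\mathbb E x^2\;\mathbb E f^2}}.$$
This class contains all degree-$D$ polynomials in the entries of the map matrices. It also contains all sums of consistency scores of subgraphs with at most $D$ edges.

## 3 Methodology

For each point $a$ of an object $i$ and each point $a'$ of another object $j$, we test whether $(a,a')\in R_{ij}$. A test uses a constant number of *pools*, each consisting of $b=\lfloor n/\log^3n\rfloor$ objects other than $i$ and $j$. We repeat the test $\lceil\log^2n\rceil$ times, keeping all pools disjoint, and take the majority. This amplification follows [14]. The parameters $K$, $t$ and $\epsilon$ below are chosen in Appendix A.

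### 3.1 The Path Test

The first test is a layered form of the self-avoiding walk estimator [15]. Let $\tilde Y_{hh'}$ be the 0-1 matrix of $Y_{hh'}$ (zero if unobserved), with $\tau(1-p)/m$ subtracted from every entry. Take pools $V_1,\dots,V_K$, put $V_0=\{i\}$, and let $w_i$ be the indicator vector of $a$. Compute
$$w_h=\frac1{bq\tau p}\sum_{h'\in V_{r-1}}\tilde Y_{hh'}w_{h'}\quad(h\in V_r),\qquad\hat w=\frac1{\tau p}\sum_{h\in V_K}\tilde Y_{jh}w_h .$$
Accept if $\hat w(a')>1/2$.

### 3.2 The Cycle-Chain Test

- **Step I: Forming chains.** Start from a path $v_0,\dots,v_K$, called the *spine*. Complete each edge $v_{r-1}v_r$ to an $L$-cycle $Q_r$ by adding $L-2$ new vertices. The *roots* $v_0$ and $v_K$ are placed at $i$ and $j$. Every other vertex has its own pool, and a *placement* selects one object from each pool.
- **Step II: Counting witnesses.** Consider the placements in which all $KL$ maps are observed and the spine maps carry $a$ to $a'$. For each of them, count the ways to choose an ordered list of $t$ closed loops on every $Q_r$, such that all $Kt$ loops and the trajectory of $a$ along the spine are point-disjoint. Let $\Psi$ be the total.
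- **Step III: Thresholding.** Accept if $\Psi\ge n^{-\epsilon/4}\mathcal M$, where
$$\mathcal M=b^{K(L-1)-1}q^{K-1}\big[(\tau p)^L(mq^L)^t\big]^K.$$

Both $K$ and $L$ will be constants, and $m^t=n^{O(1)}$. Direct enumeration therefore takes polynomial time.

## 4 Theoretical Guarantees

### 4.1 Main Theorems

With $L$ ranging over the integers, define
$$\alpha^\star(\delta,\ell)=\max\Big\{\frac\delta2,\ \sup_{L\ge3}\Big(\delta-\frac1L\Big)\min\Big\{1,\frac\ell L\Big\}\Big\}.\tag{3}$$

**Theorem 1 (Efficient Exact Matching).** *The algorithm of Section 3 achieves exact recovery in polynomial time in each of the following cases:*

*(i) $\alpha<(\delta-\sigma)/2$;*

*(ii) $\alpha<\delta-\sigma$, and some integer $3\le L<\ell+1$ satisfies*
$$\alpha<\Big(\delta-\frac{1+\sigma+\sigma(L-\ell)_+}{L}\Big)\min\Big\{1,\frac\ell L\Big\}.\tag{4}$$

*In particular, it does so whenever $\alpha<\min\{\alpha^\star(\delta,\ell)-2\sigma/3,\ \delta-\sigma\}$.*

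*Proof.* See Appendix A.

**Theorem 2 (Low-Degree Lower Bound).** *If $\alpha>\alpha^\star(\delta,\ell)$, then there is a constant $c>0$ such that, for all large $n$ and all $D\le m^c$,*
$$\mathrm{Corr}_{\le D}\le n^{-c}.$$

*Proof.* See Appendix B.

By (2), this covers every polylogarithmic degree.

**Theorem 3 (Information Limit).** *If $\alpha>\delta-\sigma$, exact recovery is impossible. If $\alpha<\delta-\sigma$ and $\ell>2$, exhaustive search achieves it.*

*Proof.* See Appendix C.

Formula (3) has a simple interpretation. An object lies on about $n^{L(\delta-\alpha)-1}$ correct $L$-cycles, which form a fraction $p^L$ of its $L$-cycles. Each closed loop multiplies the odds of correctness by $m$, so a cycle becomes credible when it has $t$ loops with $m^t\ge p^{-L}$. If $L>\ell$, only a fraction $(mq^L)^t\approx n^{-\alpha L(L/\ell-1)}$ of the correct cycles have that many. The $L$th term of (3) is the point at which a typical object lies on one credible cycle. Theorem 2 says that no more elaborate low-degree statistic improves on this.

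The theorems have the following consequences.

1. **An Exact Threshold.** If $p_{\rm set}=n^{-o(1)}$, exact recovery takes polynomial time for $\alpha<\alpha^\star$, and low-degree estimators fail for $\alpha>\alpha^\star$. For $\delta=1$ the staircase begins as follows.

| $\ell$ | $(1,\frac94]$ | $[\frac94,3]$ | $[3,\frac{32}9]$ | $[\frac{32}9,4]$ | $[4,\frac{75}{16}]$ | $\cdots$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha^\star$ | $\frac12$ | $\frac{2\ell}9$ | $\frac23$ | $\frac{3\ell}{16}$ | $\frac34$ | $\cdots$ | $1$ |

2. **Partial Similarity Creates a Gap.** Let $\sigma=0$. The information-theoretic exponent equals $\delta$ for every $\ell>2$. The computational exponent equals $\delta$ when $\ell=\infty$, for instance when $p_{\rm set}$ is constant. It is strictly smaller for every finite $\ell$.

3. **Large Objects Remove the Gap.** Let $\sigma>0$, and suppose that some integer $L\ge3$ satisfies $1+1/\sigma\le L\le\ell$. Then (4) follows from $\alpha<\delta-\sigma$, so the algorithm attains the information-theoretic exponent.

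### 4.2 Comparison with Prior Approaches

In the scaling (2), condition (1) reads $\alpha<\delta/2-2\sigma$. For $\delta=1$ and $\sigma=0$, this exponent matches the low-degree bound exactly when $\ell\le9/4$, that is, when $p_{\rm set}\le m^{-4/9+o(1)}$. For all larger $\ell$, Theorem 1 improves on it by a polynomial factor.

As an example with $\sigma>0$, take $m=n^{3/2}$, $p_{\rm set}=n^{-1/4}$ and $p_{\rm obs}=1$. Condition (1) is then vacuous. Our algorithm succeeds for every $\alpha<3/4$, and no method succeeds for $\alpha>3/4$.

On the other hand, [1] assumes only a mean condition on the outliers, whereas our cycle-chain analysis uses their uniform law.

## 5 Conclusions

The number of objects that can share a point determines how many outliers joint matching can correct efficiently. For $p_{\rm set}=n^{-o(1)}$, paths and chains of short cycles together reach the low-degree limit.

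Our bounds do not always coincide when $p_{\rm set}$ is polynomially small. There they leave a window of width at most $2\sigma/3$ in the exponent. The running time is also a polynomial of large degree, and a practical method with the same threshold remains to be found.

## Appendix A. Proof of Theorem 1

Since $mq\gg\log n$, with high probability every object has between $mq/2$ and $2mq$ points. Fix $i\ne j$, condition on $z_i,z_j$ of such sizes, and fix $a,a'$. The repetitions are then independent. It suffices to show that one repetition errs with probability $o(1)$, uniformly in these choices. The majority then errs with probability $e^{-\Omega(\log^2n)}$, and a union bound finishes the proof.

### A.1 Case (i)

Put $\kappa=1/(bq\tau p^2)=n^{-\Omega(1)}$, and choose a constant $K$ with $\kappa^K\le1/n$. Index all vectors by elements, padding with zeros.

The matrix $\tilde Y_{hh'}$ is a submatrix of $M_{hh'}=\Pi_{hh'}-\frac{\tau(1-p)}m\mathbf 1\mathbf 1^\top$, where $\Pi_{hh'}$ is zero, the identity, or the outlier permutation. For every fixed vector $w$,
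$$\mathbb E M_{hh'}w=\tau p\,w,\qquad\mathbb E\|M_{hh'}w-\tau p\,w\|^2\le\tau\|w\|^2 .$$
Let $\bar w_r=\sum_{h\in V_r}w_h$ and $s_r=\sum_{h\in V_r}\|w_h\|^2$. Given the earlier layers, the vectors $w_h$, $h\in V_r$, are independent with mean $\bar w_{r-1}/b$. Restriction to $\mathcal S_h$ keeps each coordinate with probability $q$. Hence
$$\mathbb E s_r\le\frac{\mathbb E\|\bar w_{r-1}\|^2}{bq}+\kappa\,\mathbb E s_{r-1},\qquad\mathbb E\|\bar w_r-\bar w_{r-1}\|^2\le\mathbb E s_r .$$
By induction, $\mathbb E s_r=O(\kappa^r+1/(bq))$ and $\mathbb E\|\bar w_r-\bar w_0\|^2=O(\kappa)$.

Finally, $\hat w$ is the restriction to $\mathcal S_j$ of a vector whose mean squared distance from $\bar w_K$ is at most $\mathbb E s_K/(\tau p^2)=O(\kappa)$. As $\bar w_0$ is the indicator of $z_i(a)$, the test errs with probability $O(\kappa)$.

### A.2 Case (ii)

For a small $\epsilon>0$, set
$$t=\Big\lceil\frac{(\alpha L+\epsilon)\log n}{\log m}\Big\rceil,\qquad\rho=\min\{1,mq^L\}^t,\qquad K=\lceil1+1/\epsilon\rceil .$$
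By (2), $(Ct)^t=n^{o(1)}$ for every constant $C$. Moreover,
$$\rho\ge n^{-(\alpha L+\epsilon)(L/\ell-1)_+-\sigma(L-\ell)_+-o(1)}.$$
For $\epsilon$ small enough and $n$ large, the hypotheses therefore give
$$m^tp^L\ge n^{\epsilon/2},\qquad bq\tau p\ge n^{\epsilon},\qquad b^{L-1}q(\tau p)^L\rho\ge n^\epsilon.\tag{5}$$

**Different elements.** Suppose that $z_i(a)\ne z_j(a')$. Fix a placement and the set of its edges that are outliers. We bound the expected count by summing over the elements carried by the chosen points.

The outliers cut the loops and the spine trajectory into arcs, each carrying one element. This element has at most $m$ choices, or at most $2mq$ if the arc meets a root. Each chosen point in a non-root object contributes a factor $q$, since distinct points of an object carry distinct elements. Each outlier must contain at most $t+1$ prescribed pairs, and each such pair contributes at most $2/m$.

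An uncut loop thus has weight at most $2mq^L$. A cut loop has as many arcs as cuts, so its weight is at most $2^{L+1}q^L$. The spine trajectory must be cut, and its two end arcs have fixed elements, so its weight is at most $2^Kq^{K-1}$.

Including the probability of the edge types, a fully correct cycle has weight at most $n^{o(1)}(\tau p)^L(mq^L)^t$. Any other cycle has weight at most $n^{o(1)}\tau^Lq^{Lt}$, which is smaller by a factor $n^{-\epsilon/2+o(1)}$ by (5). At least one cycle is of the second kind. Hence $\mathbb E\Psi\le n^{-\epsilon/2+o(1)}\mathcal M$, and Markov's inequality applies.

**Equal elements.** Suppose that $z_i(a)=z_j(a')=s$. Choose disjoint sets $M_1,\dots,M_K\subseteq[m]\setminus\{s\}$ such that $M_1\subseteq\mathcal S_i$ and $M_K\subseteq\mathcal S_j$ have size $\lfloor mq/8\rfloor$, and the others have size $\lfloor m/(2K)\rfloor$.

Let $\Psi'\le\Psi$ count only the configurations in which all maps are correct and the loops on $Q_r$ carry elements of $M_r$. Then $\mathbb E\Psi'=n^{-o(1)}\mathcal M$. It remains to prove that $\mathbb E\Psi'^2\le(1+o(1))(\mathbb E\Psi')^2$.

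Consider two placements that agree on exactly a set $U$ of non-root vertices. Such pairs form a fraction at most $b^{-|U|}$ of all pairs. Write $\bar U=U\cup\{v_0,v_K\}$, and let $e(\bar U)$ count the edges inside $\bar U$. The expected product of the two counts, divided by the product of their expectations, equals
$$q^{-|U\cap\text{spine}|}\,(\tau p)^{-e(\bar U)}\prod_r\chi_r,\qquad\chi_r=\mathbb E\,q^{-|U\cap Q_r|J_r}.$$
Here $J_r$ is the intersection size of two independent uniform $t$-subsets of $M_r$. Since $\mathbb E\binom{J_r}{k}\le\binom tk(t/|M_r|)^k$,
$$\chi_r\le\Big(1+\frac{O(t)}{mq^{|\bar U\cap Q_r|}}\Big)^t.$$
If $Q_r\not\subseteq\bar U$, this is $1+o(1)$, because $L-1<\ell$. Otherwise it is at most $n^{o(1)}/\rho$. Thus $U=\emptyset$ contributes at most $1+o(1)$, and it suffices to show that every $U\neq\emptyset$ satisfies
$$\Phi(U):=b^{|U|}q^{|U\cap\text{spine}|}(\tau p)^{e(\bar U)}\rho^{\#\{r:\,Q_r\subseteq\bar U\}}\ge n^\epsilon .$$

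Write $bq\,\Phi(U)=\prod_r\phi_r$, assigning the extra factor $bq$ to $v_K$. Here $\phi_r$ collects the factors of the $k_r$ vertices of $(\bar U\cap Q_r)\setminus\{v_{r-1}\}$, of the $e_r$ edges of $Q_r$ inside $\bar U$, and the factor $\rho$ if present. If $Q_r\subseteq\bar U$, then $\phi_r\ge n^\epsilon$ by (5). Otherwise these edges form a forest, so $e_r\le k_r$ and
$$\phi_r\ge(bq\tau p)^{e_r}(bq)^{k_r-e_r}\ge n^{\epsilon k_r}.$$

If $\bar U$ contains the spine, then every $k_r\ge1$, and $bq\,\Phi(U)\ge n^{\epsilon K}\ge n^{1+\epsilon}$. If not, some $r$ has $v_{r-1}\notin\bar U$ and $v_r\in\bar U$. For this $r$ we have $e_r\le k_r-1$, so $\phi_r\ge bq\,n^{\epsilon(k_r-1)}$. Since $\sum_rk_r=|U|+1\ge2$, we again obtain $\Phi(U)\ge n^\epsilon$.

### A.3 The Last Assertion

If $\alpha^\star=\delta/2$, use (i). Otherwise, let $h(L)$ be the $L$th term of (3). Suppose that $L\ge\ell+1$ and $h(L)>\delta/2$. Then $(\delta-1/L)(L-1)/L>\delta/2$, which gives $L-1>2/\delta\ge2$. Since $h$ decreases on $[\max\{\ell,2/\delta\},\infty)$, we get $h(L-1)>h(L)$.

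The supremum in (3) may therefore be restricted to $L<\ell+1$. For such $L$, the right side of (4) is at least $h(L)-2\sigma/3$. ∎

## Appendix B. Proof of Theorem 2

We construct a random variable $u$ such that $\mathbb E[uf]=\mathbb E[xf]$ for every $f$ of degree at most $D$. By Cauchy–Schwarz, $\mathrm{Corr}_{\le D}^2\le\mathbb Eu^2/\mathbb Ex^2$. The construction imitates correct maps by reweighted outliers, except where correctness is already the most likely explanation of the data.

### B.1 Preliminaries and Notation

Given the sizes, the $z_i$ are independent uniform injections. Let $\nu_e$ be the conditional law of $R_e$, and let $\nu$ be the product of these laws. Given $z$, an outlier on $e$ also has law $\nu_e$.

For an edge set $F$, let $\Lambda_F$ be the density of $R_F=(R_e)_{e\in F}$ with respect to $\nu$, given the sizes. Unless stated otherwise it is evaluated at $R_F$.

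An edge set $C$ is *attached* to a vertex set $W$ if each component of $C$ meets $W$. Then $v=|V(C)\setminus W|\le|C|$. For an edge set $A$ inside $W$ and disjoint from $C$, put $G=A\cup C$ and
$$\omega(A,C)=\min_{A\subseteq A'\subseteq G}\ p^{|G\setminus A'|}\,\frac{\Lambda_G}{\Lambda_{A'}}\ \le1 .$$
Informally, $\omega$ is the posterior probability that all maps in $C$ are correct, evaluated when they are. The threshold enters only through the following estimate.

**Lemma 1.** *If $\alpha>\alpha^\star(\delta,\ell)$, there are $\epsilon,\eta>0$ such that the following holds for large $n$. Let $W,A,C,v$ be as above, with $C\ne\emptyset$ and $|W|+v\le m^\eta$. For every $[0,1]$-valued function $g$ of $z_W=(z_i)_{i\in W}$,*
$$\mathbb E[g\,\omega(A,C)]\le\gamma(C)\,\mathbb Eg+me^{-m^\eta},\qquad\gamma(C)=\min\{1,\ n^{-v}(n^\epsilon\tau p)^{-|C|}\}.$$

*Proof.* See Appendix D.3.

### B.2 Construction of the Dual Certificate

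In this subsection we condition on $\mathcal G$ and on the sizes. All edge sets lie in $\mathcal G$. Let $\xi_e$ indicate that $e$ is correct, and define
$$\Delta_e=\frac{\mathbf 1\{Y_e=R_e\}}{\nu_e(Y_e)}-1,\qquad\Delta_F=\prod_{e\in F}\Delta_e,\qquad Z(W)=\mathbb E_z\prod_{e:\,e\cap W=\emptyset}(1+p\Delta_e).$$
Here $\mathbb E_z$ averages over $z$ with the argument $Y$ held fixed. Given $z$, the input has density $\prod_e(1+p\Delta_e)$ with respect to $\nu$. For any function $\varphi$,
$$\mathbb E\Big[\frac{\xi_e-p}{1-p}\varphi(Y_e)\,\Big|\,z\Big]=\int\varphi\,p\Delta_e\,d\nu_e,\qquad\mathbb E\Big[\frac{1-\xi_e}{1-p}\varphi(Y_e)\,\Big|\,z\Big]=\int\varphi\,d\nu_e.\tag{6}$$

A *history* of length $k\ge1$ is a sequence $\mathfrak h=(C_1,A_1,\dots,C_k,A_k)$ built as follows. Start from $W_0=\{1,2\}$ and $H_0=A_0=\emptyset$. At step $r$:

1. Choose a nonempty set $C_r$, disjoint from $H_{r-1}$ and attached to $W_{r-1}$. Put $G_r=A_{r-1}\cup C_r$.
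2. Choose $A_r$ with $A_{r-1}\subseteq A_r\subseteq G_r$. Put $B_r=G_r\setminus A_r$.
3. Put $H_r=H_{r-1}\cup C_r$ and $W_r=W_{r-1}\cup V(C_r)$.

Thus $H=H_k$ is the disjoint union of $A_k,B_1,\dots,B_k$.

Write $\omega_r=\omega(A_{r-1},C_r)$. Let $I_r$ indicate that $A_r$ is the minimizer defining $\omega_r$, with ties broken in a fixed order. Set $x_1=x$ and $x_r=1$ for $r\ge2$, and define
$$\psi_r=p^{|B_r|}\,\mathbb E_z\big[x_rI_r\Delta_{B_r}\,\big|\,R_{A_r}\big].$$
This is a function of $R_{A_r}$ and $Y_{B_r}$, with zero $\nu_e$-mean in $Y_e$ for each $e\in B_r$. Finally, set
$$u_{\mathfrak h}=\psi_1\cdots\psi_k\prod_{e\in A_k}\frac{\xi_e-p}{1-p}\prod_{e\in H\setminus A_k}\frac{1-\xi_e}{1-p},\qquad T_{\mathfrak h}=p^{|A_k|}\,\mathbb E_z[\psi_1\cdots\psi_k\Delta_{A_k}]\,Z(W_k).$$

By (6), for any function $f$ of the input,
$$\mathbb E[u_{\mathfrak h}f]=\int f\;\mathbb E_z\Big[\psi_1\cdots\psi_k\,p^{|A_k|}\Delta_{A_k}\prod_{e\notin H}(1+p\Delta_e)\Big]d\nu .$$
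Expand the last product over edge sets, and group these by the union $C$ of their components that meet $W_k$. The other components involve independent variables $z_i$, and sum to $Z(W_k\cup V(C))$.

The group $C=\emptyset$ gives $T_{\mathfrak h}$. For $C=C_{k+1}\ne\emptyset$, insert $1=\sum_{A_{k+1}}I_{k+1}$ and condition on $R_{A_{k+1}}$. This yields
$$\mathbb E[u_{\mathfrak h}f]=\int fT_{\mathfrak h}\,d\nu+\sum_{\mathfrak h'}\int fT_{\mathfrak h'}\,d\nu,$$
where $\mathfrak h'$ ranges over the one-step extensions of $\mathfrak h$. Since $\mathbb E_zx=0$, the same expansion expresses $\mathbb E[xf]$ as the sum of $\int fT_{\mathfrak h}\,d\nu$ over histories of length one. There are finitely many histories, so telescoping gives
$$\mathbb E[xf]=\sum_{\mathfrak h}(-1)^{k-1}\,\mathbb E[u_{\mathfrak h}f].$$

Given $z$, the pairs $(\xi_e,Y_e)$ are independent. The variable $u_{\mathfrak h}$ depends only on those with $e\in H$, and has mean zero in each of them. Histories with different sets $H$ are therefore orthogonal. For the same reason, $\mathbb E[u_{\mathfrak h}f]=0$ when $|H|>D\ge\deg f$. Hence
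$$u=\sum_{\mathfrak h:\,|H|\le D}(-1)^{k-1}u_{\mathfrak h}$$
is a valid certificate.

### B.3 The Norm of the Certificate

Given $R_{A_r}$, the maps $R_{B_r}$ have density $\Lambda_{G_r}/\Lambda_{A_r}$. So $\psi_r$ is obtained by centering, in each coordinate of $B_r$, the function
$$p^{|B_r|}\,\mathbb E_z[x_r\mid R_{G_r}]\;I_r\,\Lambda_{G_r}/\Lambda_{A_r}$$
evaluated at $(R_{A_r},Y_{B_r})$. Centering is a contraction of $L^2(\nu)$. Also, $p^{|B_r|}\Lambda_{G_r}/\Lambda_{A_r}=\omega_r$ when $I_r=1$. With Jensen's inequality, this gives
$$\int\psi_r^2\,d\nu\le p^{|B_r|}g_r,\qquad g_r=\mathbb E_z[x_r^2\omega_r\mid R_{A_r}]\in[0,1].$$
Since $p\le1/2$, it follows that $\mathbb Eu_{\mathfrak h}^2\le(2p)^{|H|}\,\mathbb E_z[g_1\cdots g_k]$.

We now average over the sizes. The product $g_1\cdots g_{r-1}$ is determined by $R_{A_{r-1}}$ and the sizes in $W_{r-1}$. It is thus a function of $z_{W_{r-1}}$, and
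$$\mathbb E[g_1\cdots g_r]=\mathbb E[g_1\cdots g_{r-1}x_r^2\,\omega_r].$$
Take $c<\eta$. Then $|W_k|\le D+2\le m^\eta$, and repeated use of Lemma 1 yields
$$\mathbb E[g_1\cdots g_k]\le\mathbb Ex^2\prod_r\gamma(C_r)+Dme^{-m^\eta}.$$

A set $H$ lies in $\mathcal G$ with probability $\tau^{|H|}$. It belongs to at most $(2D)^{|H|}$ histories, since a history is determined by $A_k$ and the step at which each edge appears. By orthogonality and Cauchy–Schwarz,
$$\mathbb Eu^2\le\sum_{\mathfrak h:\,|H|\le D}(4D\tau p)^{|H|}\Big(\mathbb Ex^2\prod_r\gamma(C_r)+Dme^{-m^\eta}\Big),$$
where histories now range over the complete graph.

At one step there are at most $n^v(D+2)^{2j}$ choices of $C_r$ with $j$ edges and $v\le j$ new vertices, and $2^j$ choices of $A_r$. For small $c$, the total weight of one step is therefore at most
$$\sum_{j\ge1}(j+1)\big(8(D+2)^3n^{-\epsilon}\big)^j\le n^{-\epsilon/2}.$$
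Summing over $k\ge1$ gives
$$\mathbb Eu^2\le2n^{-\epsilon/2}\,\mathbb Ex^2+n^{O(D)}e^{-m^\eta}.$$
Since $\mathbb Ex^2\ge1/(2m)$ and $D\log n=o(m^\eta)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

Write $d=nq\tau p$.

**Impossibility.** If $\alpha>\delta-\sigma$, then $d\to0$, while $nq\to\infty$. With probability $1-o(1)$, neither of the first two points of object 1 is matched by a correct observed map, and at least one of their elements occurs in another object.

On this event, exchange $z_1(1)$ and $z_1(2)$, keeping the input and the set of correct edges fixed. This involution preserves the event and the probability of each outcome, but changes the ground truth. Every estimator therefore fails with probability at least $1/2-o(1)$.

**Achievability.** Now $d=n^{\Omega(1)}$, and $h=\lceil mq^2/2\rceil\gg\log n$. By Chernoff and union bounds, the following hold with high probability.

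- Any two objects share between $h$ and $4h$ elements.
- Each element lies in $(1\pm0.1)nq$ objects.
- In the graph of correct maps on the objects containing any given element, every set $U$ of at most half the vertices has at least $d|U|/4$ outgoing edges.

A *candidate* is a partition of all points into $m$ classes of size $(1\pm0.1)nq$, each with at most one point per object. Its *score* counts the input maps that have at least $h$ pairs and no pair joining different classes. We output a candidate of maximum score. The true partition scores every correct map.

A class *represents* an element if it contains more than two thirds of that element's points. By the size constraint, no class represents two elements. Let $r$ count the points that do not lie in a class representing their element. A false candidate has $r\ge1$, and at most $(nm^2)^r$ candidates have a given $r$.

Such a candidate separates at least $rd/16$ pairs of correct maps. For a represented element, apply the expansion property to its misplaced points. For any other element, each of its parts $P$ has at least $d|P|/8$ outgoing edges, and each edge is counted at most twice.

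The candidate thus loses at least $B=\lceil rd/(64h)\rceil$ correct maps, and must score $B$ outliers to tie. Each outlier is scored independently with probability at most $\binom mh\frac{(m-h)!}{m!}=1/h!$. A tie or a win therefore has probability at most $(n^2/h!)^B\le e^{-hB}\le e^{-rd/64}$. Finally, $\sum_{r\ge1}(nm^2)^re^{-rd/64}=o(1)$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

Lemma 1 rests on two facts. On long cycles, closed loops account for the likelihood ratio up to a constant per edge. Moreover, no subgraph produces closed loops more cheaply than the threshold allows.

### D.1 The Likelihood Ratio of One Map

Fix $\ell<\lambda_0<\lambda<\infty$, and let $\eta>0$ be small in terms of these numbers. For a set $V$ of at most $m^\eta$ objects, let $N_r$ count the elements lying in at least $r$ of them. Let $\mathcal E_V$ be the event that
$$N_r\le m^{1+\eta-\min\{1,\,r/\lambda_0\}}\quad\text{for all }r\ge1 .$$
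The variable $N_r$ is binomial with mean at most $m(m^\eta q)^r\le m^{1-r/\lambda_0}$. The Chernoff bound gives $\mathbb P(\mathcal E_V^c)\le me^{-m^\eta}$.

For an edge set $F$ inside $V$, a *track* is a connected component of the graph that the maps $R_F$ form on the points of the objects in $V$.

**Lemma 2.** *Let $e=ij\notin F$ lie inside $V$, and suppose that every $i$–$j$ path in $F$ has more than $\lambda$ vertices. Let $t$ be the number of tracks meeting both $i$ and $j$. Then, on $\mathcal E_V$ and for large $n$,*
$$\Lambda_{F\cup\{e\}}\le2m^t\Lambda_F .$$

*Proof.* Two tracks *conflict* if they meet a common object, or two objects adjacent in $F$. Given $R_F$ and the sizes, $z_V$ is a uniform proper coloring of the conflict graph by the $m$ elements. On $\mathcal E_V$ there are at most $m^\eta N_1\le m/2$ tracks.

Let $y_0$ consist of the $t$ pairs of $R_e$ forced by the tracks. For a partial map $y\supseteq y_0$, fix any $z_i,z_j$ inducing $y$, and let $P(y)$ count the proper colorings extending them. By symmetry, $P(y)$ does not depend on this choice. Then
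$$\frac{\Lambda_{F\cup\{e\}}}{\Lambda_F}=\frac{P(R_e)}{\sum_{y\supseteq y_0}\nu_e(y)P(y)}.\tag{7}$$

*Step 1: Changing one pair.* Identify the points of $i$ and $j$ outside $y_0$ with their tracks. For such points $a$ of $i$ and $a'$ of $j$, define
$$\Gamma(a,a')=\sum(2/m)^{\text{number of inner tracks}},$$
summed over the self-avoiding paths from $a$ to $a'$ in the conflict graph. If $(a,a')\in y\setminus y_0$ and $y^-=y\setminus\{(a,a')\}$, we claim that
$$(1-\Gamma(a,a'))P(y)\le P(y^-),\qquad(1-\Gamma(a,a'))P(y^-)\le P(y).\tag{8}$$

We use the classical Kempe exchange. Let $s$ be the common color of $a$ and $a'$, and let $s'$ be a color unused by $z_i,z_j$. Recoloring $a'$ by $s'$ realizes $y^-$. Swap $s$ and $s'$ on the component of $a'$ among the tracks of these two colors. This is a bijection between the two families of extensions, restricted to those in which the component avoids $a$.

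If the component contains $a$, then the inner tracks of some conflict path from $a'$ to $a$ carry prescribed alternating colors. These tracks meet neither $i$ nor $j$. Given all other colors, each of them is uniform on at least $m/2$ colors. In either family, this event therefore has probability at most $\Gamma(a,a')$. This proves (8).

*Step 2: Summing the errors.* Define
$$\Sigma=m\sum_{k\ge2}\ \sum_{\substack{1\le r_1,\dots,r_k\le m^\eta\\ r_1+\dots+r_k>\lambda}}\ \prod_{h=1}^k\big(2m^{\eta-1}N_{r_h}\big).$$
We claim that
$$\frac1m\sum_{a,a'}\Gamma(a,a')\le\Sigma,\qquad\sum_{(a,a')\in R_e\setminus y_0}\Gamma(a,a')\le\Sigma.\tag{9}$$

The objects met by a conflict path form a connected set in $F$ containing $i$ and $j$. Its tracks thus have more than $\lambda$ points in total. There are at most $m^\eta N_r$ tracks with $r$ points, which gives the first bound.

In the second sum, $a$ and $a'$ are distinct tracks of one element. They do not conflict, so every path has an inner track. If they have $r_1$ points together, their element is counted by $N_{r_1}$, and it determines the pair. Treating the pair as a single factor gives the second bound.

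Every term of $\Sigma$ satisfies
$$\sum_h\min\{1,r_h/\lambda_0\}\ge\max\Big\{\frac k{\lambda_0},\ \min\Big\{\frac\lambda{\lambda_0},\,1+\frac1{\lambda_0}\Big\}\Big\}\ge1+\zeta k$$
for some $\zeta=\zeta(\lambda_0,\lambda)>0$. On $\mathcal E_V$ we obtain $\Sigma\le\sum_{k\ge2}m^{(4\eta-\zeta)k}=o(1)$.

*Step 3: Conclusion.* By (8) and (9), $P(R_e)\le P(y_0)/(1-\Sigma)$. By (8), every $y\supseteq y_0$ satisfies $P(y)\ge P(y_0)\big(1-\sum_{y\setminus y_0}\Gamma\big)$.

Under $\nu_e$, the event $y\supseteq y_0$ has probability at least $m^{-t}$. Given this event, each further pair is present with probability $1/(m-t)\le2/m$. The denominator of (7) is therefore at least $m^{-t}(1-2\Sigma)P(y_0)$, and the lemma follows. ∎

### D.2 A Weighting of the Edges

Consider a multigraph with ordered edges. An edge *closes* a cycle if it is the last edge of that cycle. Self-loops and parallel pairs count as cycles of lengths one and two.

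**Lemma 3.** *Let $1<\lambda<\infty$ and $\alpha^\star(\delta,\lambda)<\beta<\delta$. The edges of any connected multigraph $\bar C$ on $v+1$ vertices can be ordered, and given nondecreasing weights $\theta_e\in[0,1]$, so that:*

*(a) $\sum_e(\delta-\beta-\beta\theta_e)\le|\bar C|-v$;*

*(b) for every vertex set $U$, the total weight $\Theta(U)$ of the edges that close a cycle inside $U$ is at most $(|U|/\lambda-1)_+$.*

*Proof.* Put $a=\delta-\beta$ and $\varphi(s)=(a-1/s)_+/\beta$. Since $\beta>\delta/2$, we have $a<\min\{\beta,1/2\}$. Together with (3), this gives
$$\varphi(s)\le(1-2/s)_+\ \text{ for real }s>0,\qquad\varphi(L)\le(L/\lambda-1)_+\ \text{ for integers }L\ge1.\tag{10}$$

We use the principal partition of the graphic matroid [20]. Let $c(F)$ be the cycle rank of an edge set $F$, which is a supermodular function. Start from $F_0=\emptyset$. Until all edges are used, choose $F_k\supsetneq F_{k-1}$ maximizing
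$$\frac{c(F_k)-c(F_{k-1})}{|F_k\setminus F_{k-1}|},$$
and let $w_e$ equal this ratio on the layer $E_k=F_k\setminus F_{k-1}$. By maximality, the ratios are nonincreasing.

Order the edges by layers, and set $\theta_e=(a-w_e)_+/\beta$. Then (a) holds, because $a-\beta\theta_e\le w_e$ and $\sum_ew_e=c(\bar C)=|\bar C|-v$.

For any edge set $T$, the number of edges of $T\cap E_k$ that close a cycle in $T$ is
$$c(T\cap F_k)-c(T\cap F_{k-1})\le c\big(F_{k-1}\cup(T\cap E_k)\big)-c(F_{k-1})\le\sum_{e\in T\cap E_k}w_e.\tag{11}$$

To prove (b), let $j$ be the number of edges of positive weight that close a cycle inside $U$. The case $j=0$ is trivial. If $j=1$, that edge closes a cycle of some length $L\le|U|$. Applying (11) to this cycle gives $w_e\ge1/L$. Hence $\theta_e\le\varphi(L)$, and (10) applies.

Suppose that $j\ge2$. Let $T^+$ be the set of all edges of positive weight inside $U$, and put
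$$X=\sum_{e\in T^+}w_e,\qquad s=|T^+|/X.$$
Apply (11) to the set of all edges inside $U$. This gives $X\ge j\ge2$ and, by Cauchy–Schwarz,
$$\Theta(U)\le\sum_{e\in T^+}\frac{w_e(a-w_e)}\beta\le X\varphi(s).$$
Note that $s>1/a>2$. The edges that close no cycle form a forest, so $|U|\ge|T^+|-j+1\ge X(s-1)+1$. It therefore suffices to prove that $X(s-1-\lambda\varphi(s))\ge\lambda-1$. Since $X\ge2$ and $\lambda>1$, this follows from
$$\lambda(1+2\varphi(s))\le2s-1.\tag{12}$$

Take $L=\lceil s\rceil$. Since $0<\varphi(s)\le\varphi(L)$, the two bounds in (10) give
$$\lambda(1+2\varphi(s))\le L\,\frac{1+2\varphi(s)}{1+\varphi(s)}\le L\,\frac{3s-4}{2s-2}.$$
The difference $(2s-1)(2s-2)-L(3s-4)$ equals $(4s-7)(s-2)$ for $2<s\le3$. For $s>3$ it is at least $(s-2)(s-3)$, because $L\le s+1$. Both are nonnegative, which proves (12). ∎

### D.3 Proof of Lemma 1

If $\alpha>\delta$, then $\gamma(C)=1$ for small $\epsilon$, and there is nothing to prove. Otherwise $\ell<\infty$. Since $\alpha^\star$ is continuous in $\ell$, we may choose $\ell<\lambda_0<\lambda$ and $\beta$ with $\alpha^\star(\delta,\lambda)<\beta<\alpha$. Put $V=W\cup V(C)$.

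Contract $W$ to a single root, turning $C$ into a connected multigraph $\bar C$ on $v+1$ vertices, and apply Lemma 3. For $e\in C$, let $F_e$ consist of $A$ and the edges of $C$ preceding $e$.

In the definition of $\omega$, take $A'=A\cup\{e\in C:\theta_e\le y\}$, and average the logarithm over $y\in[0,1]$. This gives
$$\omega\le\prod_{e\in C}\Big(p\,\frac{\Lambda_{F_e\cup\{e\}}}{\Lambda_{F_e}}\Big)^{\theta_e}.$$
By Lemma 3(b), an edge with $\theta_e>0$ closes no cycle of length at most $\lambda$ in $\bar C$. Every path in $F_e$ between its ends therefore has more than $\lambda$ vertices, and Lemma 2 applies.

For an element $s$, let $U_s$ be the image in $\bar C$ of the set of objects in $V$ containing $s$. If a track of $F_e$ carrying $s$ meets both ends of $e$, then $e$ closes a cycle inside $U_s$. Consequently, on $\mathcal E_V$,
$$\omega\le2^{|C|}\,p^{\sum_e\theta_e}\prod_{s\in[m]}m^{\Theta(U_s)}.\tag{13}$$

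Condition on $z_W$. We may assume that the objects in $W$ contain at most $m^{1+\eta-1/\lambda_0}$ elements in total, since otherwise $\mathcal E_V$ fails. The sets $U_s$ are independent. Whether or not $U\ne\emptyset$ contains the root,
$$\sum_s\mathbb P(U_s=U\mid z_W)\le m^{1+\eta-|U|/\lambda_0}.$$
There are at most $m^{\eta k}$ sets $U$ of size $k$, and each has either $\Theta(U)=0$ or $\Theta(U)\le k/\lambda-1$. For small $\eta$, it follows that
$$\mathbb E\Big[\prod_sm^{\Theta(U_s)}\,\Big|\,z_W\Big]\le\exp\Big(\sum_{k\ge1}m^{\eta+k(\eta+1/\lambda-1/\lambda_0)}\Big)\le2.\tag{14}$$

Finally, (2) and Lemma 3(a) give
$$n^v(\tau p)^{|C|}\,p^{\sum_e\theta_e}\le n^{-(\alpha-\beta-o(1))|C|},\tag{15}$$
uniformly in $C$. Take $\epsilon=(\alpha-\beta)/2$. Combining (13)–(15) with $\omega\le1$ yields $\mathbb E[\omega\mathbf 1_{\mathcal E_V}\mid z_W]\le\gamma(C)$. Multiplying by $g$, averaging, and adding $\mathbb P(\mathcal E_V^c)$ completes the proof. ∎
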